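# Elementary Control of the Gradient Approximation Error for Binary Pairwise Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the verifiable bounds of Geng, Kuang, Liu, Wright, and Page (2020) on the error made when Gibbs sampling approximates the likelihood gradient of a binary pairwise Markov network. We give a short, self-contained proof of both main results, with smaller constants and no added assumptions. The bound on the expected error follows from a product rule applied to the vector of sufficient statistics. The high-probability bound follows from one integral that compares two coins. The proof uses no coupling, no total variation distance, and no external concentration inequality.

## 1 INTRODUCTION

A Markov random field (MRF) describes the dependence among random variables by an undirected graph. The graph can be learned by $l_1$-regularized maximum likelihood, but the likelihood gradient is a sum over exponentially many states. Stochastic proximal gradient (SPG; Honorio 2012; Atchadé et al. 2014) replaces this sum by an average over Gibbs samples, and its behavior depends on the error so introduced.

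Geng et al. (2020) bound this error by quantities that can be computed during learning. Their Theorem 3 bounds the expected error, building on the coupling analysis of Mitliagkas and Mackey (2017). Their Theorem 4 bounds the error with high probability, building on the empirical Bernstein inequality of Maurer and Pontil (2009). Both imported results are more general than the problem requires, because every variable and every sufficient statistic here takes only two values.

In this paper, we use that fact to prove both theorems from first principles. Section 3 identifies the steps that are removed and the classical ideas that are kept. Section 4 states the bounds, and Section 5 reduces them to two short lemmas. The Supplements complete the proofs. No cited result is used in any proof.

## 2 BACKGROUND

We describe the model in Section 2.1 and the gradient approximation in Section 2.2.

### 2.1 Binary Pairwise Markov Networks

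A binary pairwise Markov network (BPMN) is a distribution

$$
\mathrm P_{\boldsymbol\theta}(\mathbf x)\propto\exp\Big(\sum_{i\le j}\theta_{ij}x_ix_j\Big),\qquad \mathbf x\in\{0,1\}^p,
$$

with arbitrary real parameters. Writing $\xi_{ij}=\theta_{\min\{i,j\},\max\{i,j\}}$, its conditional probabilities are

$$
\pi_i(\mathbf x):=\mathrm P_{\boldsymbol\theta}(X_i=1\mid\mathbf x_{-i})=\frac1{1+\exp\big(-\theta_{ii}-\sum_{k\ne i}\xi_{ik}x_k\big)}.\tag{1}
$$

The sufficient statistics are $\boldsymbol\psi(\mathbf x)=(x_ix_j)_{i\le j}$, although our proofs apply to any map $\boldsymbol\psi:\{0,1\}^p\to\{0,1\}^m$. Let $c$ be the largest number of components of $\boldsymbol\psi$ that can change when one variable is flipped. We always have $c\le m$. For the BPMN statistics, $c=p$ and $m=p(p+1)/2$.

### 2.2 Gradient Approximation

The gradient of the average negative log-likelihood is $\mathbb E_{\boldsymbol\theta}\boldsymbol\psi$ minus the average of $\boldsymbol\psi$ over the data. One step of Gibbs sampling redraws $x_1,\dots,x_p$, in this order, according to (1). SPG runs $q$ independent chains for $\tau$ steps from a state $\tilde{\mathbf x}_0$ and replaces $\mathbb E_{\boldsymbol\theta}\boldsymbol\psi$ by

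$$
\hat{\boldsymbol\mu}=\frac1q\sum_{l=1}^q\boldsymbol\psi\big(\tilde{\mathbf x}^{(l)}_\tau\big).
$$

The data term cancels, so the gradient approximation error is

$$
\boldsymbol\delta(\boldsymbol\theta)=\hat{\boldsymbol\mu}-\mathbb E_{\boldsymbol\theta}\boldsymbol\psi .
$$

Throughout, $\boldsymbol\theta$, $\tilde{\mathbf x}_0$, $\tau$, and $q$ are arbitrary and fixed before sampling.

## 3 MOTIVATION

### 3.1 The Existing Proof

With its citations expanded, the proof of Geng et al. (2020) has seven ingredients. The bound on the expected error uses:

1. a componentwise reduction to total variation distance through the score function (their Lemma 1);
2. a bound on that distance by the disagreement probabilities of a coupling;
3. a coupling of two Gibbs chains whose disagreements are controlled by the Dobrushin influence matrix (Mitliagkas and Mackey 2017, Theorem 9);
4. a bound on that matrix (their Lemma 2, using Lemma 15 of Mitliagkas and Mackey).

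Through Maurer and Pontil (2009), the high-probability bound adds:

5. Bennett's inequality;
6. a concentration theorem for self-bounding functions (Maurer 2006);
7. a moment inequality showing that the sample variance is self-bounding.

Below, one product rule replaces items 1–3, and one identity replaces item 4. A single integral replaces items 5–7. In particular, we never have to show that the sample variance concentrates.

### 3.2 Related Arguments

Tracking the coordinatewise oscillations of a function under single-site updates is the classical dual form of the method of Dobrushin (1970). See Föllmer (1982) and, for systematic scans, Dyer et al. (2008; 2009, Section 3.2). Lemma 1 is a binary, vector-valued version of that estimate, and we claim no new principle for it. The saving over quoting those mixing bounds comes from applying the estimate to $\boldsymbol\psi$ itself in the Euclidean norm, which removes the passage to distributions and back. Hyperbolic expressions for Ising influences are standard (Hayes 2006; Domke and Liu 2013). The clipped maximizer $b^*$ below comes from Mitliagkas and Mackey (2017), as adapted by Geng et al.

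Bounding a binomial tail by comparing two coins is the likelihood ratio method of Chen (2013) and the encoding argument of Morin et al. (2017); see Mulzer (2018, Section 3.4). It is also standard to relax the resulting relative entropy bound to an explicit confidence interval (e.g., McAllester 2003). Lemma 2 merges these two steps. It writes the log-likelihood ratio as an integral and reads the sample variance off the denominator.

## 4 MAIN RESULTS

In each theorem below, the first inequality is the one we prove. The outer inequality is the statement of Geng et al. (2020).

### 4.1 An Asymptotic Bound

We use their matrices without change. Let

$$
U_{ij}=\frac{|e^{-\xi_{ij}}-1|\,b^*}{(1+b^*e^{-\xi_{ij}})(1+b^*)},\qquad b^*=\max\big\{r,\min\{s,e^{\xi_{ij}/2}\}\big\},
$$

where

$$
r=\exp\Big(-\theta_{ii}-\sum_{k\ne i,j}\max\{\xi_{ik},0\}\Big),\qquad
s=\exp\Big(-\theta_{ii}-\sum_{k\ne i,j}\min\{\xi_{ik},0\}\Big).
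$$

On the diagonal we use only $U_{ii}\ge0$, so the convention $U_{ii}=0$ is also covered. Let $\mathbf B_i$ be the $p\times p$ identity matrix with row $i$ replaced by row $i$ of $\mathbf U$. Put $\mathbf B=\mathbf B_p\cdots\mathbf B_1$, and let $\mathscr G(\cdot)$ denote the sum of all entries of a matrix.

**Theorem 1.** For every $\boldsymbol\theta$, $\tilde{\mathbf x}_0$, and $\tau$,

$$
\big\|\mathbb E[\boldsymbol\delta(\boldsymbol\theta)\mid\tilde{\mathbf x}_0]\big\|_2\;\le\;\sqrt c\,\mathscr G(\mathbf B^\tau)\;\le\;2\sqrt m\,\mathscr G(\mathbf B^\tau).
$$

This contains their Theorem 3. For the BPMN statistics, the first bound is smaller than theirs by the factor $\sqrt{2(p+1)}$.

### 4.2 A Non-Asymptotic Bound

Let $q\ge2$. Since $\psi_j$ is binary, its sample variance over the $q$ chains is

$$
V_{\psi_j}=\frac q{q-1}\,\hat\mu_j(1-\hat\mu_j).\tag{2}
$$

**Theorem 2.** Fix $\beta_1,\dots,\beta_m\in(0,1)$, and define

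$$
\eta_j=\sqrt{\frac{2\hat\mu_j(1-\hat\mu_j)\ln(1/\beta_j)}q}+\frac{2\ln(1/\beta_j)}q,\qquad
\epsilon_j=2\left(\sqrt{\frac{V_{\psi_j}\ln(2/\beta_j)}{2q}}+\frac{7\ln(2/\beta_j)}{3(q-1)}\right).
$$

With probability at least $1-2\sum_j\beta_j$,

$$
\|\boldsymbol\delta(\boldsymbol\theta)\|_2\;\le\;\sqrt c\,\mathscr G(\mathbf B^\tau)+\sqrt{\sum_{j=1}^m\eta_j^2}\;\le\;2\sqrt m\left(\mathscr G(\mathbf B^\tau)+\sqrt{\frac{\sum_{j=1}^m\epsilon_j^2}{4m}}\right).
$$

This contains their Theorem 4, which is vacuous if some $\beta_j\ge1$.

## 5 PROOF OF MAIN RESULTS

Each theorem rests on one lemma. Section 5.1 derives Theorem 1, and Section 5.2 states the estimate behind Theorem 2.

### 5.1 Bounding the Expected Error

For $F:\{0,1\}^p\to\mathbb R^m$, let $\mathbf D(F)$ be the row vector with entries

$$
D_j(F)=\max\big\{\|F(\mathbf x)-F(\mathbf y)\|_2:\ \mathbf x,\mathbf y\text{ differ only in coordinate }j\big\}.
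$$

Given $i$, let $F_0(\mathbf x)$ and $F_1(\mathbf x)$ be the values of $F$ after setting $x_i$ to $0$ and to $1$. The expected value of $F$ after redrawing $x_i$ is

$$
K_iF=\pi_iF_1+(1-\pi_i)F_0 .
$$

**Lemma 1.** For every $F$ and $i$, we have $\mathbf D(K_iF)\le\mathbf D(F)\,\mathbf B_i$ entrywise.

*Proof of Theorem 1.* Let $H=(K_1\cdots K_p)^\tau\boldsymbol\psi$, so that $H(\tilde{\mathbf x}_0)=\mathbb E[\hat{\boldsymbol\mu}\mid\tilde{\mathbf x}_0]$. The matrices $\mathbf B_i$ are nonnegative, so Lemma 1 can be iterated. Since $K_p$ acts on $\boldsymbol\psi$ first, this gives

$$
\mathbf D(H)\le\mathbf D(\boldsymbol\psi)(\mathbf B_p\cdots\mathbf B_1)^\tau\le\sqrt c\,\mathbf 1^\top\mathbf B^\tau .
$$

Each $K_i$ is a conditional expectation under $\mathrm P_{\boldsymbol\theta}$, so $\mathbb E_{\boldsymbol\theta}H=\mathbb E_{\boldsymbol\theta}\boldsymbol\psi$. Any state $\mathbf y$ is reached from $\tilde{\mathbf x}_0$ by flipping each coordinate at most once. Therefore

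$$
\begin{aligned}
\big\|\mathbb E[\boldsymbol\delta(\boldsymbol\theta)\mid\tilde{\mathbf x}_0]\big\|_2
&=\|H(\tilde{\mathbf x}_0)-\mathbb E_{\boldsymbol\theta}H\|_2
\le\max_{\mathbf y}\|H(\tilde{\mathbf x}_0)-H(\mathbf y)\|_2\\
&\le\sum_{j=1}^pD_j(H)\le\sqrt c\,\mathscr G(\mathbf B^\tau).
\end{aligned}
$$

The second inequality of the theorem holds because $c\le m$. ∎

### 5.2 Bounding the Sampling Error

Each $\hat\mu_j$ is the frequency of ones in $q$ independent tosses of a coin. The following lemma therefore applies to it.

**Lemma 2.** Let $\hat\mu$ be the average of $q$ independent Bernoulli($\mu$) variables. Let $\beta\in(0,1)$ and $\gamma=2\ln(1/\beta)/q$. Then

$$
\mathrm P\Big(|\hat\mu-\mu|>\sqrt{\gamma\hat\mu(1-\hat\mu)}+\gamma\Big)\le2\beta .
$$

Theorem 2 follows from Theorem 1, Lemma 2, and a union bound (Section A.3).

## 6 CONCLUSION

Both gradient error bounds for BPMNs follow from direct calculations with binary variables. A product rule controls the bias of Gibbs sampling, and a likelihood ratio controls the fluctuation. The resulting bounds are computed from the same quantities as the original ones and are never larger.

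### References

Y. F. Atchadé, G. Fort, and E. Moulines. On stochastic proximal gradient algorithms. arXiv:1402.2365, 2014.

X. Chen. A likelihood ratio approach for probabilistic inequalities. arXiv:1308.4123, 2013.

R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications*, 15:458–486, 1970.

J. Domke and X. Liu. Projecting Ising model parameters for fast mixing. In *NIPS*, 2013.

M. Dyer, L. A. Goldberg, and M. Jerrum. Dobrushin conditions and systematic scan. *Combinatorics, Probability and Computing*, 17:761–779, 2008.

M. Dyer, L. A. Goldberg, and M. Jerrum. Matrix norms and rapid mixing for spin systems. *Annals of Applied Probability*, 19:71–107, 2009.

H. Föllmer. A covariance estimate for Gibbs measures. *Journal of Functional Analysis*, 46:387–395, 1982.

S. Geng, Z. Kuang, J. Liu, S. Wright, and D. Page. Stochastic learning for sparse discrete Markov random fields with controlled gradient approximation error. arXiv:2005.06083, 2020.

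T. P. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. In *FOCS*, 2006.

J. Honorio. Convergence rates of biased stochastic optimization for learning sparse Ising models. In *ICML*, 2012.

A. Maurer. Concentration inequalities for functions of independent variables. *Random Structures and Algorithms*, 29:121–138, 2006.

A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. In *COLT*, 2009.

D. McAllester. Simplified PAC-Bayesian margin bounds. In *COLT*, 2003.

I. Mitliagkas and L. Mackey. Improving Gibbs sampler scan quality with DoGS. In *ICML*, 2017.

P. Morin, W. Mulzer, and T. Reddad. Encoding arguments. *ACM Computing Surveys*, 50(3):46, 2017.

W. Mulzer. Five proofs of Chernoff's bound with applications. arXiv:1801.03365, 2018.

# Supplements

## A Proofs

### A.1 Proof of Lemma 1

The function $K_iF$ does not depend on $x_i$. Hence $D_i(K_iF)=0$, which settles entry $i$.

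Let $\mathbf x$ and $\mathbf y$ differ only in coordinate $j\ne i$. Put $\xi=\xi_{ij}$ and

$$
b=\exp\Big(-\theta_{ii}-\sum_{k\ne i,j}\xi_{ik}x_k\Big)\in[r,s].
$$

By (1), the values $\pi_i(\mathbf x)$ and $\pi_i(\mathbf y)$ are $1/(1+b)$ and $1/(1+be^{-\xi})$ in some order. Thus

$$
|\pi_i(\mathbf x)-\pi_i(\mathbf y)|=\frac{|e^{-\xi}-1|\,b}{(1+be^{-\xi})(1+b)}=\frac{|\sinh(\xi/2)|}{\cosh(\xi/2)+\cosh(\ln b-\xi/2)}\le U_{ij}.
$$

The second equality divides the numerator and denominator by $2be^{-\xi/2}$. The inequality holds because $\ln b^*$ is the point of $[\ln r,\ln s]$ nearest to $\xi/2$, and the value at $b=b^*$ is $U_{ij}$.

The product rule for differences gives

$$
\begin{aligned}
K_iF(\mathbf x)-K_iF(\mathbf y)={}&\pi_i(\mathbf x)\big[F_1(\mathbf x)-F_1(\mathbf y)\big]+(1-\pi_i(\mathbf x))\big[F_0(\mathbf x)-F_0(\mathbf y)\big]\\
&+\big(\pi_i(\mathbf x)-\pi_i(\mathbf y)\big)\big[F_1(\mathbf y)-F_0(\mathbf y)\big].
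\end{aligned}
$$

The first line on the right is a convex combination of two vectors of norm at most $D_j(F)$. The second line has norm at most $U_{ij}D_i(F)$. Therefore

$$
D_j(K_iF)\le D_j(F)+D_i(F)U_{ij}=\big(\mathbf D(F)\mathbf B_i\big)_j .\qquad∎
$$

### A.2 Proof of Lemma 2

Assume $0<\mu<1$, since otherwise $\hat\mu=\mu$ almost surely. For an outcome $\mathbf z\in\{0,1\}^q$ with $k$ ones, write $Q_t(\mathbf z)=t^k(1-t)^{q-k}$ for its probability under a coin of bias $t$. Let $\mathcal A$ be the set of outcomes with

$$
\hat\mu-\mu>\sqrt{\gamma\hat\mu(1-\hat\mu)}+\gamma .
$$

It suffices to show $Q_\mu(\mathcal A)\le\beta$, because exchanging zeros and ones gives the other tail. We may assume that $\mathcal A$ is nonempty.

Let $a$ be the smallest value of $\hat\mu$ on $\mathcal A$, and put $h=a-\mu$ and $v=a(1-a)$. Since $h>\sqrt{\gamma v}+\gamma$,

$$
h^2\ge h\sqrt{\gamma v}+h\gamma\ge\gamma(v+h).
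$$

For $\mu\le t\le a$, we also have

$$
t(1-t)\le a(1-\mu)=v+ah\le v+h .
$$

Every $\mathbf z\in\mathcal A$ has $k\ge qa$ ones. Moreover, $Q_t(\mathbf z)>0$ on $[\mu,a]$, since $a=1$ forces $Q_t(\mathbf z)=t^q$. Hence

$$
\ln\frac{Q_a(\mathbf z)}{Q_\mu(\mathbf z)}=\int_\mu^a\frac{k-qt}{t(1-t)}\,dt\ \ge\ \int_\mu^a\frac{q(a-t)}{v+h}\,dt=\frac{qh^2}{2(v+h)}\ \ge\ \frac{q\gamma}2=\ln\frac1\beta .
$$

So $Q_\mu(\mathbf z)\le\beta\,Q_a(\mathbf z)$ for every $\mathbf z\in\mathcal A$. Summing gives $Q_\mu(\mathcal A)\le\beta\,Q_a(\mathcal A)\le\beta$. ∎

### A.3 Proof of Theorem 2

Let $\boldsymbol\mu=\mathbb E[\hat{\boldsymbol\mu}\mid\tilde{\mathbf x}_0]$. By Lemma 2 and a union bound, with probability at least $1-2\sum_j\beta_j$ we have $|\hat\mu_j-\mu_j|\le\eta_j$ for every $j$. On this event, Theorem 1 gives

$$
\|\boldsymbol\delta(\boldsymbol\theta)\|_2\le\|\boldsymbol\mu-\mathbb E_{\boldsymbol\theta}\boldsymbol\psi\|_2+\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_2\le\sqrt c\,\mathscr G(\mathbf B^\tau)+\sqrt{\sum_{j=1}^m\eta_j^2}.
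$$

By (2), a term-by-term comparison shows that

$$
\eta_j\le\sqrt{\frac{2V_{\psi_j}\ln(2/\beta_j)}q}+\frac{14\ln(2/\beta_j)}{3(q-1)}=\epsilon_j .
$$

Together with $c\le m$, this proves the second inequality of the theorem. ∎
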